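# The exact success exponent of the tensor power method for Gaussian mixtures with orthogonal or weakly correlated means

Claude

*Autonomous unpublished manuscript*

The tensor method for Gaussian mixtures whitens the empirical third moments, then searches for the component means by power iteration from random starts. It can fail for two reasons. The estimated tensor may be too noisy to determine the means, or it may determine them well while almost every start misses them. Brinda and Chang study the first issue through the loss at a fixed point of the iteration.[^1] We study the second, and compute the probability that a start succeeds, including the constant in its exponent.

Here is the simplest case. Take $K$ equally weighted components with known covariance $\sigma^2I_d$, where $d=O(K)$. Let the means be orthogonal with common length $\Delta$, keep $\Delta/\sigma$ fixed, and whiten with an independent sample. Put

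$$L=2J\,\frac{\sigma^6}{\Delta^6}\,\frac{K^4}{n},$$

where $J\approx0.318$ is the value of a one-dimensional variational problem. Suppose $n\ge K^{3+\varepsilon}$ and $L\ge(1+\varepsilon)\log K$. Allow each run $\min\{(K^4/n)^{1.1},K^{\varepsilon/50}\}$ iterations, which is more than the customary $O(\log K)$. Then, for typical data, the fraction of starts that find a mean is

$$K\exp\{-(1+o(1))L\}.$$

So $K^{3+\varepsilon}$ observations suffice for accurate estimation, but only with $\exp\{\Theta(K^{1-\varepsilon})\}$ such runs. Polynomially many runs require order $K^4/\log K$ observations.

For comparison, the perturbation condition of Anandkumar et al. [2014, Thm 5.1] corresponds here to $n\gtrsim K^5$, and that of Wang and Anandkumar [2016] to $n\gtrsim K^4$. Both are sufficient conditions. The perturbation bounds of Auddy and Yuan [2020] concern the decomposition itself, rather than the probability of finding it. The closest work is Wu and Zhou [2024], who reduce power iteration for a single spike in Gaussian tensor noise to a noisy scalar polynomial recursion. A recursion of that kind appears below. Here the tensor has full rank, its noise comes from sample moments, and we need exponentially small probabilities for a fixed data set.

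We use the Gaussian conditioning technique of Bolthausen [2014] and Bayati and Montanari [2011], which Anandkumar et al. [2017] applied to tensor power iteration. The variational problem is an exit problem of the type treated by Kifer [1990]. Strengthening a second moment bound by concentration is an idea of Frieze [1990].

Section 1 describes the method and rewrites it in convenient coordinates. Section 2 determines its success probability, and Section 3 draws the consequences for restarts. Proofs are collected at the end.

## 1 The tensor power method with a random start

Let $P=\frac1K\sum_kN(\mu_k,\sigma^2I_d)$, where the columns of $\mu=(\mu_1,\dots,\mu_K)$ are linearly independent. As in Hsu and Kakade [2013], we use two independent samples, here each of size $n$. The first gives $\widehat\Psi$ and the second gives $\widehat\Gamma$:

$$\widehat\Psi:=K\Big[\tfrac1n\sum_iX_iX_i'-\sigma^2I_d\Big],\qquad \widehat\Gamma:=\frac{K\sigma^3}{n}\sum_i\mathrm{He}(X_i/\sigma).$$

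Here $\mathrm{He}(y)$ is the symmetric tensor with $\mathrm{He}(y)(v,v,v)=(v'y)^3-3\|v\|^2v'y$. These estimates are unbiased for $\mu\mu'$ and $\sum_k\mu_k^{\otimes3}$.

Let $\widehat Q\widehat\Lambda\widehat Q'$ be the part of the spectral decomposition of $\widehat\Psi$ belonging to its $K$ largest eigenvalues. Set $\widehat W:=\widehat\Lambda^{-1/2}\widehat Q'$, and apply $\widehat W$ to each side of $\widehat\Gamma$ to obtain $\widehat G$. A *run* starts from a uniformly random unit vector $u^{(0)}\in\mathbb R^K$ and computes

$$u^{(t+1)}=\frac{\widehat G(u^{(t)},u^{(t)},\cdot)}{\|\widehat G(u^{(t)},u^{(t)},\cdot)\|},\qquad \hat\mu^{(t)}=\widehat Q\widehat\Lambda^{1/2}u^{(t)}.$$

The geometry of the means enters through $C:=\sigma^2(\mu'\mu)^{-1}$. Fix $\kappa>1$ and $\varepsilon\in(0,1)$. We let $K\to\infty$ and assume, for every $k$, that

$$K\le d\le\kappa K,\qquad \kappa^{-1}\le C_{kk}\le\kappa,\qquad \sum_{j\ne k}|C_{jk}|\le(1-\kappa^{-1})C_{kk},\qquad n\ge K^{3+\varepsilon}. \tag{1}$$

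The third condition is what we mean by weakly correlated means; orthogonal means satisfy it automatically. The eigenvalues of $C$ lie in $[\kappa^{-2},2\kappa]$.

Unmarked norms are Euclidean or operator norms, and $O(\cdot)$ refers to them. Implied constants depend only on quantities declared fixed. Squares of vectors are taken entrywise.

Define

$$\delta:=(K^3/n)^{1/2},\qquad m:=\widehat Q'\mu/\sigma,\qquad B:=m^{-1},\qquad A:=(\widehat W\mu)'\widehat W\mu.$$

The usual bound for sub-Gaussian sample second moments gives $\|\widehat\Psi-\mu\mu'\|\lesssim\sigma^2K\sqrt{d/n}\lesssim\sigma^2\delta$ with probability tending to one. Let $n_k$ count the observations from component $k$ in the second sample. By the Davis–Kahan and Bernstein inequalities, with probability tending to one,

$$A=I+O(\delta),\qquad BB'=C+O(\delta),\qquad \widehat Q\widehat Q'\mu=\mu+O(\sigma\delta),\qquad \max_k|n_k-n/K|\le\sqrt n. \tag{2}$$

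From now on we condition on a first sample and on component labels $k(i)$ for which (2) holds. The second sample then gives

$$Y_i:=\widehat Q'X_i/\sigma=m_{k(i)}+Z_i.$$

The only remaining randomness in the data is the $n\times K$ standard Gaussian matrix $Z$ with rows $Z_i'$.

For a unit vector $v$, the standardized sampling error is

$$\xi(v):=\frac1{\sqrt{2n}}\Big[\sum_i\mathrm{He}(Y_i)(v,v,\cdot)-\frac nK\sum_k(m_k'v)^2m_k\Big].$$

Set $\tau:=\operatorname{tr}C^2$ and $\beta:=\sqrt{n/2}/(K\tau)$. Then $\beta^{-2}\asymp K^4/n$ and $\delta\asymp1/(\beta\sqrt K)$. Substitution shows that $(\widehat W\mu)'u^{(t)}$ is a positive multiple of $x_t$, where $x_0\sim N(0,\tau A/\operatorname{tr}C)$ and

$$x_{t+1}=A\big[\beta\lambda_tx_t^2+B\xi(v_t)\big],\qquad v_t:=\frac{B'x_t}{\|B'x_t\|},\qquad \lambda_t:=\frac{\tau}{\|B'x_t\|^2}. \tag{3}$$

## 2 Success probability of the tensor power method

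If $\xi(v_t)$ were a fresh standard Gaussian vector at each step, each coordinate of $\beta x_t$ would approximately follow the map $z\mapsto z^2$ with small noise. That map has a stable point at $0$ and an unstable point at $1$. The cost of reaching the unstable point is

$$J(r):=\inf\Big\{\frac{z_0^2}{2r}+\frac12\sum_{s=1}^t(z_s-z_{s-1}^2)^2\ :\ t\ge0,\ z\in\mathbb R^{t+1},\ |z_t|\ge1\Big\}, \tag{4}$$

where $r$ is the ratio of the starting variance to the noise variance.

Considering the first time that $|z_s|>1/2$, and the path $(0,1)$, gives $\frac1{8r}\wedge\frac1{32}\le J(r)\le\frac12$. Prefixing a zero to a path shows that $J(r)=J(1)=:J$ for $r\le1$.[^2] Define

$$r_k:=\frac{\operatorname{tr}C^2}{C_{kk}\operatorname{tr}C},\qquad L_k:=\frac{J(r_k)}{\beta^2C_{kk}}=\frac{2J(r_k)K^2(\operatorname{tr}C^2)^2}{nC_{kk}}\asymp\frac{K^4}n.$$

In addition to (1), we assume throughout that

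$$\min_kL_k\ge(1+\varepsilon)\log K. \tag{5}$$

Let $T:=\lfloor\min\{(K^4/n)^{1.1},K^{\varepsilon/50}\}\rfloor$.

The noise is not fresh, because every step reuses the same data. Our first lemma says that it nevertheless acts as if it were, even on very unlikely events.

We need the lemma for slightly modified iterations. Fix an index $k$. A *schedule* specifies in advance which of three rules produces each $x_{t+1}$:

- Use (3), and put $D_{t+1}=I$.
- Use (3) with the $k$th entry of $x_t^2$ replaced by zero, and put $D_{t+1}=I-e_ke_k'$. We call this step *muted*.
- Make a new independent start, and put $D_{t+1}=0$.

Time zero counts as a start. For fixed $\eta\in(0,1)$ and $M\ge1$, call $x$ *quiet* if $\beta|x_k|\le M$ and $\beta|x_j|\le1-\eta$ for all $j\neq k$.

**Lemma 2.1.** *Fix $\eta$, $M$ and $c>0$, and take any schedule. On an enlarged probability space there are independent centered Gaussian vectors $h_0,h_1,\dots$, with $h_t=x_t$ at starts and $\operatorname{Cov}h_t=C+O(\delta)$ otherwise, for which the following holds outside an event of probability at most $\exp(-c/\beta^2)$. Whenever $t\le T$ and $x_0,\dots,x_t$ are quiet,*

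$$\lambda_t=1+o(1),\qquad \beta\,\|x_{t+1}-\beta D_{t+1}x_t^2-h_{t+1}\|_\infty=o(1).$$

*The $o(1)$ terms are uniform in $t$, $k$ and the schedule.*

The next lemma shows that the cost of an escape is paid within a bounded number of steps.

**Lemma 2.2.** *For each $\eta\in(0,1)$ there is an integer $\ell$ with the following property. If $|z_s|\le1-\eta$ for $s<t$ and $|z_t|>1-\eta$, then some block of at most $\ell$ consecutive terms of the cost in (4) sums to at least $J(r)-3\eta^2$.*

Let $c_0$ be a sufficiently large constant depending on $\kappa$. We say that a run *finds* $\mu_k$ if

$$\|\hat\mu^{(t)}-\mu_k\|\le c_0\sigma\delta\qquad\text{for all }t\ge c_0\log\log K.$$

In particular, the sign is correct. A coordinate that is well past the unstable point takes over, even if the data are then perturbed.

**Lemma 2.3.** *There is a set $\mathcal G$ of data matrices, of probability at least $1-e^{-K}$, with the following property. For each $\zeta_0>0$ there is $M_0$, and for each fixed $t_0$ and $M$ there is then $\zeta\in(0,\zeta_0]$, such that the statement below holds for large $K$. When $t_0=0$, one may take $\zeta=\zeta_0$.*

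*Let $Z,Z^*\in\mathcal G$ with $\|Z-Z^*\|_F\le\zeta/\beta$. Consider the orbit of $x_0$ under $Z$, muted after time $t_0$. Suppose that for $t\le T$,*

$$\tfrac23\le\lambda_t\le\tfrac32,\qquad \beta\|x_t\|_\infty\le\begin{cases}M,&t\le t_0,\\1,&t>t_0,\end{cases}\qquad \beta x_{t_0,k}\ge M_0. \tag{6}$$

*Then the unmodified run from $x_0$ on the data $Z^*$ finds $\mu_k$.*

For given data, let $p_k$ be the probability over the start that a run finds $\mu_k$. Let $\bar p$ be the probability that a run *makes progress*, meaning that $|u^{(t)\prime}\widehat W\mu_j|>c_0\delta$ for some $j$ and some $t\le T$. A run that makes no progress stays nearly orthogonal to every whitened mean for $T$ steps.

**Theorem 2.4.** *Assume (1) and (5), and fix $\nu\in(0,1)$. With probability tending to one over the data, the following hold.*

*(a)* $\displaystyle\sum_ke^{-(1+\nu)L_k}\ \le\ \sum_kp_k\ \le\ \bar p\ \le\ \sum_ke^{-(1-\nu)L_k}.$

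*(b) The bound $p_k\ge e^{-(1+\nu)L_k}$ holds for all but $o(K)$ indices $k$. It holds for every $k$ if $n=o(K^4/\log K)$.*

*(c) $\min_kp_k\ge\exp(-c_1K^4/n)$, where $c_1$ depends only on $\kappa$ and $\varepsilon$.*

## 3 Samples versus restarts

Under (1) and (5), Theorem 2.4 shows that $\exp\{\Theta(K^4/n)\}$ independent runs of length $T$ are necessary to find one mean and sufficient to find them all. In the symmetric case it gives sharp thresholds.

**Corollary 3.1.** *Assume (1) and (5), and let the means be orthogonal with common length $\Delta$. Put $L=2J\sigma^6K^4/(\Delta^6n)$ and fix $\nu\in(0,1)$. Make $R$ independent runs of length $T$ on the same data. With probability tending to one:*

1. *If $R\le e^{(1-\nu)L}/K$, no run makes progress.*
2. *If $R\ge e^{(1+\nu)L}/K$, some mean is found.*
3. *If $R\le e^{(1-\nu)L}$, only $o(K)$ means are found.*
4. *If $R\ge e^{(1+\nu)L}$, all but $o(K)$ means are found. All are found if also $L/\log K\to\infty$.*

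With $R=K^\alpha$ for a fixed $\alpha>0$, the first mean therefore appears at

$$n=(1+o(1))\,\frac{2J}{1+\alpha}\,\frac{\sigma^6}{\Delta^6}\,\frac{K^4}{\log K}.$$

Below this sample size, a procedure that selects the best of these runs and then deflates already fails at its first stage.

We have not treated runs longer than $T$, whitening and iteration on the same sample, or means that violate the dominance condition in (1). Nor do we describe sample sizes above the range (5), although one can always return to that range by discarding observations.

## Proofs

We first record two facts about the sampling error.

The first is a known tail bound. Let $U_1,\dots,U_n$ be independent copies of a centered polynomial of degree $q\in\{3,4\}$ in boundedly many standard Gaussians, with bounded coefficients. Then $|\sum_iU_i|\lesssim\sqrt{ny}+y^{q/2}$ with probability at least $1-2e^{-y}$ [Kuchibhotla and Chakrabortty, 2022, Thm 3.1]. A net argument gives the tensor version: if the $U_i$ are multilinear forms on $\mathbb R^r$ whose values at unit vectors are of this kind, then for $y\ge r$,

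$$\Big\|\sum_iU_i\Big\|\lesssim\sqrt{ny}+y^{q/2}\qquad\text{with probability at least }1-e^{-y}. \tag{7}$$

For the second fact, let $H:=(2n)^{-1/2}\sum_i\mathrm{He}(Z_i)$. For unit vectors $v,w$, define vectors in $\mathbb R^n$ by

$$f(v)_i:=\frac{(Y_i'v)^2-1}{\sqrt{2n}},\qquad (f_{vw})_i:=\frac{(Z_i'v)(Z_i'w)-v'w}{\sqrt{2n}}.$$

**Lemma 3.2.** *The vector $\xi(v)$ is a function of $v$, $Zv$ and $Z'f(v)$. There is a set $\mathcal G$ of probability at least $1-e^{-K}$ on which the following hold uniformly over unit vectors.*

*(i) $\|H\|\lesssim\sqrt K$, $\max_i\|Z_i\|\lesssim\sqrt K$, and $\xi(v)=H(v,v,\cdot)+O(1)$.*

*(ii) $\xi(v)-Z'f(v)$ is within $O(1)$ of a multiple of $v$.*

*(iii) $\|f_{vw}\|\lesssim1$, $\|f(v)-f_{vv}\|\lesssim K^{-1/2}$, and $f_{vw}'f(\tilde v)=(v'\tilde v)(w'\tilde v)+O(K^{-1/2})$.*

*(iv) If also $Z^*\in\mathcal G$ and $\|Z^*-Z\|_F\le\sqrt K$, then its sampling error $\xi^*$ satisfies*

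$$\|\xi^*(v^*)-\xi(v)\|\lesssim\sqrt K\|v^*-v\|+\|Z^*-Z\|_F+1.$$

*Proof.* Write $a_i=m_{k(i)}'v$ and $s_i=Z_i'v$, and define $\tilde a_i,\tilde s_i$ likewise from $w$. Then

$$\mathrm{He}(Y_i)(v,v,w)=\big((a_i+s_i)^2-1\big)(\tilde a_i+\tilde s_i)-2(v'w)(a_i+s_i).$$

This proves the first assertion. Subtracting $\mathrm{He}(Z_i)(v,v,w)$ leaves

$$a_i^2\tilde a_i+\tilde a_i(s_i^2-1)+2a_i\tilde a_is_i+a_i^2\tilde s_i+2a_i(s_i\tilde s_i-v'w).$$

By (2), the first term sums to $\frac nK\sum_k(m_k'v)^2m_k'w+O(\sqrt n)$. Also $\|a\|\lesssim\sqrt{n/K}$ and $\|a\|_\infty\lesssim1$, and the same holds for $\tilde a$. Bernstein's inequality and a net therefore show that each of the other four terms sums to $O(\sqrt n)$, uniformly, outside probability $e^{-2K}$. This gives (ii) and the last part of (i). The rest of (i) follows from (7) with $y=2K$ and a union bound over the $n\lesssim K^4$ rows.

Since $\mathbb Ef_{vw}'f_{\tilde v\tilde v}=(v'\tilde v)(w'\tilde v)$, (7) with $q=4$ gives this inner product up to an error $O(\sqrt{K/n}+K^2/n)$. In particular $\sum_is_i^4\lesssim n$, so $\|f_{vw}\|\lesssim1$. Outside probability $e^{-2K}$, the rows of $Z$ from each component form a matrix of norm $O(\sqrt{n/K})$. Hence $\sum_i(2a_is_i+a_i^2)^2\lesssim n/K$, which completes (iii).

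For (iv), put $b=(Z^*-Z)v$. Expanding the cubic gives

$$(H^*-H)(v,v,v)=3f_{vv}'b+O\big(\sqrt{K/n}\,\|b\|^2\big)=O(\|b\|).$$

Thus $\|H^*-H\|\lesssim\|Z^*-Z\|_F$, and (iv) follows from (i). □

*Proof of Lemma 2.1.* Put $\theta:=\max\{\beta,K^{-\varepsilon/100}\}$. Then $\theta\to0$ and $T\lesssim\theta^{-2.2}$. Each of $\delta$, $1/(\beta\sqrt K)$ and $K^{-1/2}$ is $O(\theta^{50})$. On $\mathbb R^K$, write $\langle x,y\rangle:=x'y/K$ and $\|x\|_\circ:=\|x\|/\sqrt K$.

**Conditioning.** Let $b_0,b_1,\dots$ be the Gram–Schmidt basis of $v_0,v_1,\dots$. Let $q_0,q_1,\dots$ be that of the vectors $f_t:=f(v_t)$. If a vector lies in the span of its predecessors, choose a new orthogonal direction by a fixed rule.

Reveal $Zb_0,Z'q_0,Zb_1,Z'q_1,\dots$ in this order, and reveal each new start when it is needed. By Lemma 3.2, each query is determined by what has already been revealed. At each stage, $Z$ restricted to the orthogonal complements of the queried directions is therefore conditionally standard Gaussian.

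Take the component of $Zb_l$ orthogonal to $q_0,\dots,q_{l-1}$, and the component of $Z'q_l$ orthogonal to $b_0,\dots,b_l$. Fill in the missing directions with auxiliary independent Gaussians. This yields standard Gaussian vectors $\gamma_l\in\mathbb R^n$ and $g_l\in\mathbb R^K$, each independent of everything revealed before it. By construction,

$$Zb_l=\gamma_l+\sum_{j<l}(g_j'b_l-q_j'\gamma_l)q_j,\qquad Z'q_l-g_l\in\operatorname{span}(b_0,\dots,b_l). \tag{8}$$

Define $h_{t+1}:=ABg_t$ unless $t+1$ is a start. Let a bar denote entrywise clipping to $[-\theta^{-0.1},\theta^{-0.1}]$, and put $y_t:=\beta\bar h_t^2$.

**Gaussian estimates.** Let $S$ range over a fixed finite list of deterministic matrices of bounded norm, containing all those used below. Outside probability $\exp(-c/\beta^2)$, we have $Z\in\mathcal G$ and the following, for all indices at most $T+1$.

- (G1) The quantities $\|ABg_l\|_\infty$, $|q_j'\gamma_l|$ for $j<l$, $|g_j'b_l|$ for $j\ge l$, and $|h_{l+1}'Sx_l|/\|x_l\|$ are $O(1/\beta)$.
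- (G2) The matrix with columns $g_l$ and the matrix with columns $h_l$ have norm $O(\sqrt K)$.
- (G3) $\|Sh_l-\overline{Sh_l}\|_\circ\lesssim\theta^{49}$ and $\|y_l\|_\circ\lesssim\theta$.
- (G4) Each of $\langle h_l,Sh_s\rangle$, $\langle g_l,Sh_s\rangle$ and $\langle h_l,Sy_s\rangle$ is within $O(\theta^{49})$ of its expectation. The last expectation is zero even when $l=s$, because $y_s$ is even in $h_s$.
- (G5) The tensor $\widetilde H$, formed like $H$ from the rows of $(\gamma_0,\dots,\gamma_{T+1})$, has norm $O(\theta^{45}\sqrt K)$.

Here (G1) and (G2) are standard Gaussian bounds. Both norms in (G3) are Lipschitz functions of a Gaussian vector, with means $O(\exp(-c'\theta^{-0.2}))$ for some $c'>0$ and $O(\beta)$, respectively. The functions in (G4) are $O(K^{-1/2})$-Lipschitz on a ball of probability $1-e^{-K}$. So Gaussian concentration gives (G3) and (G4). Finally, (G5) is (7) with $y\asymp T+\beta^{-2}$. The union bounds are affordable because $\log K\lesssim\beta^{-2}=o(K)$.

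**The induction.** Put $E_t:=x_t-\bar h_t-D_ty_{t-1}$. We show that, as long as the preceding states are quiet,

$$\|E_t\|_\circ\le\theta^{1.5},\qquad |\langle x_t,BB'x_{t-1}\rangle|\le\theta^{1.7}. \tag{9}$$

The second bound is omitted at $t=0$. At a start, (9) follows from (G1) and (G3). So suppose that (9) holds through time $t$, that $x_0,\dots,x_t$ are quiet, and that $t+1$ is not a start.

For $l,s\le t$, (G3), (G4) and (2) give

$$\|x_l-h_l\|_\circ\lesssim\theta,\qquad \lambda_l=1+O(\theta),\qquad \langle x_l,Sx_s\rangle=O(\theta^{1.5})\quad(l\ne s). \tag{10}$$

The matrix $\mathbf X:=(x_0,\dots,x_t)/\sqrt K$ thus has norm $O(1+\sqrt T\theta)=O(\theta^{-0.1})$. The matrix with entries $\langle h_s,x_l\rangle$ differs from a diagonal matrix with entries of order one by $O(T\theta^{49}+\sqrt T\theta^{1.5})=o(1)$ in norm. Together with (G2), this bounds the smallest singular value of $\mathbf X$ below by a constant.

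Write $f_l=\sum_{j\le l}U_{jl}q_j$. By Lemma 3.2(iii) and (10), the Gram matrix of $f_0,\dots,f_t$ differs from the identity by $O(\theta^3)$ in each entry, hence by $o(1)$ in norm. Each column of $U-I$ therefore has norm $O(\sqrt T\theta^3)=O(\theta^{1.9})$, and $\|U-I\|\lesssim\theta^{0.8}$.

**The noise at time $t$.** Let $V:=\operatorname{span}(v_0,\dots,v_t)$. By Lemma 3.2(ii) and (8), the components of $\xi(v_t)$ and $\sum_jU_{jt}g_j$ orthogonal to $V$ differ by $O(1)$.

For a unit vector $w\in V$, (8) and (G1) give

$$Zw=\sum_l(b_l'w)\gamma_l+\chi(w),\qquad \chi(w)=\sum_{j\le t}(g_j'w)q_j+O(T/\beta).$$

In particular $\|\chi(w)\|\lesssim\sqrt K$. Regard $\widetilde H$ as a tensor on $V$ through the basis $b_l$. Expanding it in powers of $\chi$ around $Z$ yields

$$H(v_t,v_t,w)=\widetilde H(v_t,v_t,w)+f_{v_tv_t}'\chi(w)+2f_{v_tw}'\chi(v_t)+O(\delta).$$

The last term collects the quadratic and cubic terms in $\chi$. They are $O(K^{3/2}/\sqrt n)$ because $\max_i\|Z_i\|\lesssim\sqrt K$.

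Define $\alpha$ by $(U\alpha)_j=g_j'v_t$, so that $\sum_j(g_j'v_t)q_j=\sum_l\alpha_lf_l$. Lemma 3.2 and (G5) now give

$$\xi(v_t)'w=\sum_jU_{jt}\,g_j'w+2\sum_l\alpha_l(v_t'v_l)\,v_l'w+O(\theta^{45}\sqrt K).$$

Expand the error, which is a vector in $V$, in the well-conditioned basis $B'x_0,\dots,B'x_t$. Combining the components in $V$ and orthogonal to $V$, we obtain

$$\xi(v_t)=g_t+\sum_{l\le t}\phi_lg_l+\sum_{l\le t}\psi_lB'x_l+O(1), \tag{11}$$

where $\|\phi\|\lesssim\theta^{1.9}$ and $\psi_l=2\alpha_l(v_t'v_l)/\|B'x_l\|+O(\theta^{45})$.

Consider the vector $(g_j'v_t)_{j\le t}/\sqrt K$. Its entry at $t-1$ is bounded, and its entry at $t$ is $O(\theta^{45})$ by (G1). Its other entries have joint norm $O(\theta)$, by (G2), (G4) and (10). Since $U$ is triangular and within $O(\theta^{0.8})$ of the identity, $\alpha/\sqrt K$ has the same three properties with $\theta^{0.8}$ in place of $\theta$. Using (9) and (10) for the overlaps $v_t'v_l$, we find

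$$|\psi_t|\lesssim\theta^{45},\qquad |\psi_{t-1}|\lesssim\theta^{1.7},\qquad \Big(\sum_{l<t-1}\psi_l^2\Big)^{1/2}\lesssim\theta^{2.3}. \tag{12}$$

Consequently $\|\phi\|_1\lesssim\theta^{0.8}$ and $\|\psi\|_1\lesssim\theta^{1.2}$.

**The signal at time $t$.** Put $\omega:=\beta x_t^2-y_t$. Entrywise,

$$\omega=\beta(x_t+\bar h_t)E_t+\beta(2\bar h_t+D_ty_{t-1}+E_t)D_ty_{t-1}.$$

Because $x_t$ is quiet, $|\omega_j|\le(1-\eta/2)|E_{t,j}|+3\theta^{1.7}$ for $j\ne k$, and $|\omega_k|\lesssim1/\beta$. Therefore

$$\|\omega\|_\circ\le(1-\eta/2)\theta^{1.5}+O(\theta^{1.7}),\qquad \|\omega\|_1\le\beta\|x_t+\bar h_t\|\,\|x_t-\bar h_t\|\lesssim\theta^2K. \tag{13}$$

In particular $\|\beta x_t^2\|_\circ\lesssim\theta$.

**Closing the induction.** The error in the statement of the lemma is

$$\pi:=x_{t+1}-\beta D_{t+1}x_t^2-h_{t+1}=(\lambda_tA-I)\beta D_{t+1}x_t^2+AB\big(\xi(v_t)-g_t\big).$$

By (10)–(12), (G2) and the bound on $\|\mathbf X\|$, we have $\|\pi\|_\circ\lesssim\theta^{1.7}$. Since $E_{t+1}=h_{t+1}-\bar h_{t+1}+D_{t+1}\omega+\pi$, the first part of (9) at time $t+1$ follows from (13).

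For the second part, take $S=BB'$ and write $x_{t+1}=h_{t+1}+D_{t+1}y_t+D_{t+1}\omega+\pi$. We bound $\langle\,\cdot\,,Sx_t\rangle$ for each of the four terms.

- The first gives $O(\theta^{49})$ by (G1).
- The second gives $O(\theta^2)$ by (G4) and (10).
- In the third, replacing $x_t$ by $h_t$ costs $O(\theta^{2.5})$. Clipping $D_{t+1}Sh_t$ and using the bound on $\|\omega\|_1$ then gives $O(\theta^{1.9})$.
- The fourth gives $O(\theta^2+\|\phi\|+\theta^{1.5}\|\psi\|_1+|\psi_t|)=O(\theta^{1.9})$ by (10) and (11).

The total is $o(\theta^{1.7})$. None of the constants depends on $t$, so the induction closes.

It remains to bound $\|\pi\|_\infty$. The absolute row sums of $C$ are bounded and each $x_l$ is quiet, so

$$\|ABB'x_l\|_\infty\le\|Cx_l\|_\infty+O(\delta\sqrt K)\lesssim1/\beta.$$

The first term of $\pi$ has entries $O(\theta/\beta+\delta\theta\sqrt K)=O(\theta/\beta)$. By (11) and (G1),

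$$\beta\|\pi\|_\infty\lesssim\theta+\|\phi\|_1+\|\psi\|_1+\beta=o(1).\qquad\square$$

*Proof of Lemma 2.2.* Appending $z_{t+1}=\max\{1,z_t^2\}$ makes the path admissible in (4) at an extra cost of at most $2\eta^2$. This settles the case $t<\ell$.

Otherwise consider the last $\ell$ increments $w_s=z_s-z_{s-1}^2$. If $\sum w_s^2\ge1$, we are done, because $J(r)\le1/2$. If not, summing the inequalities $|z_s|\le(1-\eta)|z_{s-1}|+|w_s|$ gives

$$\eta\sum_{s=t-\ell}^{t-1}|z_s|\le1+\sqrt\ell.$$

For large $\ell$, one of these $|z_s|$ is at most $\eta$. The path $(0,z_s,\dots,z_{t+1})$ is admissible, and its cost exceeds that of the last $\ell$ increments by at most $\eta^2/2+2\eta^2$. □

*Proof of Lemma 2.3.* Take $\mathcal G$ from Lemma 3.2. Let $x_t^*$ be the unmodified orbit under $Z^*$, and put $F_t:=\beta(x_t^*-x_t)$.

As long as $\|F_t\|\le c'\beta\sqrt K$ for a small constant $c'$, we have $\lambda_t^*\in[\frac12,2]$. Moreover $|\lambda_t^*-\lambda_t|$ and $\|v_t^*-v_t\|$ are then $O(\|F_t\|/(\beta\sqrt K))$. Subtracting the two recursions and using Lemma 3.2(iv) gives

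$$F_{t+1}=\lambda_t^*AF_t^2+\mathbb I_{t\ge t_0}\lambda_t(\beta x_{t,k})^2Ae_k+O\big((1+\beta\|x_t\|_\infty)\|F_t\|+\zeta+\beta\big). \tag{14}$$

The implied constant depends only on $\kappa$. Since $F_0=0$, a small enough $\zeta$ ensures $\|F_{t_0}\|\le1/(M+1)$. No smallness is needed when $t_0=0$. Hence

$$F_{t_0+1}=\lambda_{t_0}(\beta x_{t_0,k})^2Ae_k+O(1+\zeta_0).$$

For $t>t_0$, suppose that $F_t=a(e_k+w)$ with $w_k=0$ and $\|w\|\le1/2$. Then (14) gives

$$F_{t+1}=\lambda_t^*a^2(e_k+w^2)+O(\delta a^2+a+1+\zeta_0).$$

If $a$ exceeds a constant depending only on $\kappa$ and $\zeta_0$, then $F_{t+1}$ has the same form, with leading coefficient at least $a^2/4$. Choose $M_0$ so that this applies at time $t_0+1$ with $a\ge8$.

After $O(\log\log K)$ further steps, well before time $T$, $\|F_t\|$ exceeds $c'\beta\sqrt K$. At that time $\|x_t\|\lesssim\sqrt K$ and $\|x_t\|_\infty=o(\sqrt K)$. So $x_t^*$ is a positive multiple of a vector $e_k+w$ with $w_k=0$, $\|w\|\lesssim1$ and $\|w\|_\infty\le2/3$.

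From here on, uniform bounds suffice. By (2) and Lemma 3.2(i), one step sends $x$ to a positive multiple of $x^2+O(\delta\|x\|^2)$. It therefore sends $w$ to $w^2+O(\delta)$. After $O(\log\log K)$ more steps $\|w\|\lesssim\delta$, and this persists. By (2), it follows that $u^{(t)}=\widehat W\mu_k+O(\delta)$ and $\hat\mu^{(t)}=\mu_k+O(\sigma\delta)$. □

*Proof of Theorem 2.4.* Choose $\nu'\in(0,\nu/4)$ with $(1-2\nu')(1+\varepsilon)>1$. Then take $\eta<1/(4\kappa)$ small in terms of $\nu'$, and take $\ell$ from Lemma 2.2.

For a coordinate $j$, define the *energy* of a block of at most $\ell$ consecutive times to be $\sum_sh_{s,j}^2/(2C_{jj})$, with $r_jC_{jj}$ in place of $C_{jj}$ at time zero. There are $e^{o(1/\beta^2)}$ blocks up to time $T$. So for $y\asymp\beta^{-2}$, the chi-squared tail bound gives

$$\mathbb P(\text{some block of coordinate }j\text{ has energy at least }y)\le e^{-(1-o(1))y}. \tag{15}$$

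On the event of Lemma 2.1, an unmuted coordinate $z_t=\beta x_{t,j}$ satisfies $z_{t+1}=z_t^2+\beta h_{t+1,j}+o(1)$ while the orbit is quiet. By Lemma 2.2, it cannot leave $[-1+\eta,1-\eta]$ unless one of its blocks has energy at least $(1-\nu')L_j$.

**The upper bound.** Apply Lemma 2.1 to an unmodified run, with $M=1$ and large $c$. If no coordinate leaves the interval by time $T$, then $\|x_t\|\asymp\sqrt K$ and $\|x_t\|_\infty\le1/\beta$ throughout. Every entry of $(\widehat W\mu)'u^{(t)}$ is then $O(\delta)$, so the run makes no progress. By (15),

$$\mathbb E\bar p\le\sum_ke^{-(1-2\nu')L_k}.$$

Markov's inequality gives the last inequality in (a). The middle inequality holds because the events of finding different means are disjoint, and each implies progress by time $T$.

**A nearly optimal path.** Fix $k$, and take a path whose cost is within $\eta^2/2$ of $J(r_k)$. Replace its initial value and its increments by their absolute values. This leaves the cost unchanged and can only increase each $|z_s|$. Stop when the path first reaches $1$, reducing the last increment so that it ends exactly there. Add one step with increment $\eta$, and call the resulting time $t_1$.

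Continue with zero increments until the first time $t_0\ge t_1$ at which the path is at least $M_0+1$. Here $M_0$ comes from Lemma 2.3 with $\zeta_0=1$. Call this path $z^\star$, with increments $w_t^\star$ and $w_0^\star=z_0^\star$. Its cost divided by $\beta^2C_{kk}$ is a number $L^\star\le(1+\nu')L_k$.

The ratios $r_k$ lie in a compact subset of $(0,\infty)$, so finitely many such paths serve all $k$ and $K$. Put $M:=z_{t_0}^\star+1$ and take $\zeta$ from Lemma 2.3. Finally choose constants $\eta_1$ and then $\eta_2$, each sufficiently small in terms of everything chosen before it.

Let $\mathcal E$ be the event that the orbit muted after $t_0$ is quiet through time $T$, satisfies (6), and has $|\beta x_{t,k}-z_t^\star|\le\eta_1$ for $t\le t_0$. Put $q(Z):=\mathbb P(\mathcal E\mid Z)$.

**The first moment.** For $t\le t_0$, write $h_t=a_th_{t,k}+\tilde h_t$, with $\tilde h_t$ independent of $h_{t,k}$. Here $a_0=e_k+O(\delta)$, and $a_t=Ce_k/C_{kk}+O(\delta)$ for $t\ge1$. For $t>t_0$, put $\tilde h_t=h_t$. Consider two independent events.

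The first is that $|\beta h_{t,k}-w_t^\star|\le\eta_2$ for all $t\le t_0$. Its probability is at least $\exp\{-L^\star-o(\beta^{-2})\}$.

The second has two requirements:

- For every $j$, no block of the $j$th coordinate of $\tilde h$ has energy above $(1-2\nu')L_j$.
- For all $t\le T$ and all $j$ in $\mathcal J:=\{j:|C_{jk}|\ge\eta_2\}$, we have $\beta|\tilde h_{t,j}|\le\eta_2$.

The set $\mathcal J$ has bounded size, and the coordinates of $\tilde h$ have variances no larger than those of $h$. By (5), (15) and the choice of $\nu'$, the second event has probability tending to one.

On both events and the event of Lemma 2.1, induction on $t$ shows that $\mathcal E$ occurs. There are three kinds of coordinates to check.

- For $j\notin\mathcal J$, $\beta h_{t,j}$ differs from $\beta\tilde h_{t,j}$ by $O(\eta_2)$. Its block energies stay below $(1-\nu')L_j$, so $\beta|x_{t,j}|\le1-\eta$.
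- For $j\in\mathcal J\setminus\{k\}$, (1) gives $|a_{t,j}|\le1-\kappa^{-1}+o(1)$. As the $w_t^\star$ are nonnegative, $\beta|x_{t,j}|\le(1-\kappa^{-1})z_t^\star+O(\eta_2)\le1-2\eta$ for $t\le t_1$. Later increments are $O(\eta_2)$, so the last bound persists.
- Coordinate $k$ follows $z^\star$ to within $O(\eta_2)$ until time $t_0$. After that it is muted, and $\beta x_{t,k}=O(\eta_2)$.

Taking $c$ large in Lemma 2.1, we conclude that

$$\mathbb Eq\ge\exp\{-L^\star-o(\beta^{-2})\}.$$

**The second moment.** The quantity $\mathbb Eq^2$ is the probability that $\mathcal E$ occurs for two independent starts on the same data. Apply Lemma 2.1 to the schedule that makes $t_0$ steps from the first start and then $t_0$ steps from the second.

If $\mathcal E$ occurs twice, this whole sequence is quiet. Outside the exceptional event, each of the $2(t_0+1)$ independent variables $\beta h_{t,k}$ is then within $O(\eta_1)$ of the corresponding increment of $z^\star$. Hence

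$$\mathbb Eq^2\le\exp\{-2L^\star+O(\eta_1)\beta^{-2}\}.$$

By the Paley–Zygmund inequality, the set $\mathcal Z:=\{Z\in\mathcal G:q(Z)\ge\frac12\mathbb Eq\}$ has probability at least $\exp\{-O(\eta_1)\beta^{-2}\}$.

**From some data sets to most.** For a standard Gaussian $Z^*$ and any measurable set $\mathcal Z$,

$$\mathbb E\exp\{\operatorname{dist}(Z^*,\mathcal Z)^2/4\}\le1/\mathbb P(\mathcal Z)$$

[Maurey, 1991]. Since $\eta_1$ was chosen after $\zeta$, outside probability $\exp\{-\zeta^2/(5\beta^2)\}$ the matrix $Z^*$ lies in $\mathcal G$ and is within Frobenius distance $\zeta/\beta$ of some $Z\in\mathcal Z$. By Lemma 2.3, every start for which $\mathcal E$ occurs under $Z$ finds $\mu_k$ under $Z^*$. Therefore, uniformly in $k$,

$$\mathbb P\big(p_k<e^{-(1+2\nu')L_k}\big)\le\exp\{-\zeta^2/(5\beta^2)\}. \tag{16}$$

By Markov's inequality, the exceptional indices number $o(K)$ and carry a vanishing fraction of $\sum_ke^{-(1+2\nu')L_k}$, with probability tending to one. This gives the first inequality in (a) and the first claim in (b). If $n=o(K^4/\log K)$, the right side of (16) is $o(1/K)$, and a union bound completes (b).

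For (c), use (5) to choose a constant $\zeta_0$ with $\zeta_0^2/(5\beta^2)\ge2\log K$. Repeat the argument with the corresponding $M_0$ and the one-point path $z_0^\star=M_0+1$, so that $t_0=0$ and $\zeta=\zeta_0$. The first-moment step is now simpler, since $a_0=e_k+O(\delta)$ moves the other coordinates of $\beta x_0$ by only $o(1)$. We have $L^\star=O(\beta^{-2})$, and each index fails with probability at most $K^{-2}$. A union bound gives (c). □

*Proof of Corollary 3.1.* Here $C=(\sigma/\Delta)^2I$, so $r_k=1$ and $L_k=L$ for all $k$. Apply Theorem 2.4 with $\nu/2$. Given the data, the runs are independent.

The expected number of runs that make progress is at most $RKe^{-(1-\nu/2)L}$, which gives statements 1 and 3. Under the hypothesis of statement 2, $R\sum_kp_k\to\infty$. Under that of statement 4, each mean covered by Theorem 2.4(b) is missed with probability at most $\exp(-e^{\nu L/2})=o(1/K)$. □

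## References

A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014.

A. Anandkumar, R. Ge, and M. Janzamin. Analyzing tensor power method dynamics in overcomplete regime. *Journal of Machine Learning Research*, 18, 2017.

A. Auddy and M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57(2):764–785, 2011.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366, 2014.

W. D. Brinda and J. T. Chang. Performance of the tensor power method for Gaussian mixtures. Manuscript.

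A. M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81(2):171–175, 1990.

D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *Innovations in Theoretical Computer Science*, pages 11–20, 2013.

Y. Kifer. A discrete-time version of the Wentzell–Freidlin theory. *Annals of Probability*, 18(4):1676–1692, 1990.

A. K. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference*, 11(4):1389–1456, 2022.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1(2):188–197, 1991.

Y. Wang and A. Anandkumar. Online and differentially-private tensor decomposition. In *Advances in Neural Information Processing Systems*, 2016.

Y. Wu and K. Zhou. Sharp analysis of power iteration for tensor PCA. arXiv:2401.01047, 2024.

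[^1]: It matters which fixed point is reached. Even with exact moments, the normalized sum of two whitened means is a fixed point, so their Lemmas 2.3 and 2.4 cannot hold for every fixed point as stated. We do not use those lemmas.

[^2]: The value $J\approx0.318$ comes from solving the stationarity equations of (4) numerically. The proofs use only the definition (4).
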